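# Restart with Global Linear Convergence: Unknown Metric and Optimal Parallel Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restart schemes make fast gradient methods converge linearly on composite convex problems with quadratic functional growth. The scheme of Alamo, Krupa and Limon needs neither the growth parameter $\mu$ nor the optimal value. It takes about $16\mu^{-1/2}\ln(1/\epsilon^2)$ iterations, where $\mu$ is measured in a metric supplied by the user. We present a scheme that does not need the metric either. Its rate is governed by the largest $\mu$ that any diagonal, or block diagonal, metric provides, and the factor 16 becomes 1.205. We then determine the best possible factor when gradients may be evaluated in parallel and the optimal set is affine, for instance a single point. It equals $C_\star\approx1.170$, the first maximum of $x\theta(x)$, where $\theta$ is the Lane–Emden function of index 3. This factor can be approached without knowing any problem parameter, and no deterministic method can improve on it, even if it knows them all.

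**Keywords.** Fast gradient methods, restart, quadratic functional growth, preconditioning, oracle complexity.

## I. Introduction

Fast gradient methods such as FISTA [2] minimize the sum of a smooth convex function and a simple convex function at the rate $O(1/k^2)$. If the objective grows quadratically away from its optimal set, with parameter $\mu$, restarting them gives linear convergence [3]. For small $\epsilon$ and $\mu$, reaching an objective gap $\epsilon^2/2$ then takes about $C\mu^{-1/2}\ln(1/\epsilon^2)$ iterations. We call $C$ the *leading constant*.

Alamo, Krupa and Limon [1, Property 3] obtained $C=16$ without knowledge of $\mu$ or of the optimal value, and later $C=4e/\ln 15\approx4.02$ [4]. Other methods that adapt to unknown growth, and often to unknown smoothness, are given in [5]–[9]. The parallel scheme of [10] has $C=2\sqrt2$, as reported in [11].

Smaller constants are available when $\mu$ is known. Periodic restart gives $C=e$ for FISTA [3] and $C=e/\sqrt2\approx1.92$ for the method of [13]. Heavy ball methods give $C=2$ [11], and $C=1/(2-\sqrt2)\approx1.71$ if the minimizer is unique [12]. The strongly convex case shows that $C\ge1/2$ [14].

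All these results refer to a metric that is fixed up to a scalar, and a poor choice of it can make $\mu$ arbitrarily small. Methods that compete with the best diagonal metric are studied in [15]–[17] for smooth strongly convex problems. Online scaling is extended to splitting methods in [18].

This paper makes two contributions.

1. Under the hypotheses of [1], we learn the metric and the growth parameter together, at an arbitrarily small cost in the leading constant. The scheme has $C\le1.205$ *with respect to the best metric* (Property 3). Its basis is a computable certificate that is linear in the inverse of the unknown metric and valid for any optimal set.
2. When iterations are counted in parallel rounds and the optimal set is affine, we show that the optimal leading constant is exactly $C_\star\approx1.170$ (Properties 4 and 5). The upper bound again holds in the best metric and uses no problem parameter.

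Several tools are borrowed. We use Nesterov's estimate functions [19] and the long steps of the optimized gradient method [20], with the proximal step placed as in [21]. Our moving quadratic term plays the role of the negative term in the Lyapunov function of [12]. The elliptic integral in Appendix A is of the type that appears in lemniscate acceleration [22]. Turning a failed test into a cut on the metric follows [15], and the trace minus log-determinant potential is from [23]. The lower bound combines a resisting oracle with smoothing, as in [24].

Section II states the problem. Section III describes the inner algorithm and its certificate. Section IV presents the restart scheme, and Section V treats parallel schemes. Section VI concludes. All proofs are in the Appendix.

*Notation.* For $R\succ0$ we write $\|x\|_R\doteq\sqrt{x^\top Rx}$. We fix a partition of the $n$ coordinates and denote by $\mathcal M$ the positive definite matrices that are block diagonal for it. Diagonal and full matrices are the extreme cases. The block diagonal part of $vv^\top$ is denoted $[v]$, and $|V|_R\doteq\operatorname{tr}(R^{-1}V)$. Thus $[v]\succeq0$, and $|[v]|_R=\|v\|_{R^{-1}}^2$ for $R\in\mathcal M$. Finally,
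$$D(B,R)\doteq\operatorname{tr}(R^{-1}B)-\ln\det(R^{-1}B)-n\ \ge0 .$$

## II. Problem Formulation

We consider
$$f^*=\min_{x\in\mathbb R^n}f(x),\qquad f=h+\Psi, \tag{1}$$
where any constraint set is included in $\Psi$ through its indicator function.

**Assumption 1.** The function $h:\mathbb R^n\to\mathbb R$ is convex and differentiable, $\Psi$ is proper, closed and convex, and the optimal set $\Omega$ is not empty.

**Definition 1 (Admissible pair).** A pair $(R,\mu)\in\mathcal M\times(0,1]$ is admissible if, for all $x$ and $y$,
$$h(x)\le h(y)+\langle\nabla h(y),x-y\rangle+\tfrac12\|x-y\|_R^2, \tag{2}$$
$$f(x)-f^*\ge\tfrac\mu2\|x-\bar x\|_R^2, \tag{3}$$
where $\bar x$ is the point of $\Omega$ closest to $x$ in the norm $\|\cdot\|_R$.

**Assumption 2.** There is an admissible pair.

These are the hypotheses of [1], except that $R$ is not given to the algorithm. We denote by $\mu^\star$ the supremum of $\mu$ over all admissible pairs.

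**Definition 2 (Proximal step).** For $S\in\mathcal M$,
$$\mathcal P_S(z,u)\doteq\arg\min_x\ \Psi(x)+\langle u,x\rangle+\tfrac12\|x-z\|_S^2 .$$

We assume that this step is available for every $S\in\mathcal M$. For diagonal matrices and separable $\Psi$, as in Lasso or box constrained problems, it costs the same as in FISTA. An *iteration* consists of evaluating $h$ and $\nabla h$ at one point, and at most one proximal step.

We use two known consequences of (2). First, the composite gradient mapping $g_R(y)\doteq R(y-\mathcal P_R(y,\nabla h(y)))$ satisfies [1, Property 1]
$$\tfrac12\|g_R(y)\|_{R^{-1}}^2\le f(y)-f^*. \tag{4}$$
Hence our target $f(r)-f^*\le\epsilon^2/2$ implies the exit condition $\|g_R(r)\|_{R^{-1}}\le\epsilon$ of [1], for every $R$ that satisfies (2). Second, the inequality
$$h(y)-h(y')-\langle\nabla h(y'),y-y'\rangle\ge\tfrac12\|\nabla h(y)-\nabla h(y')\|_{S^{-1}}^2 \tag{5}$$
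holds for all $y,y'$ when $S=R$ [19, Theorem 2.1.5].

## III. A Partial Restart Scheme

The inner algorithm receives a guess $S$ of the metric and a guess $T\ge1$ of $1/\sqrt\mu$. Its coefficients depend only on $T$. Let $A_0=9(T+12)^2$ and $X_0=1$. While $X_k<25$, let $t_k$ be the smallest positive solution of
$$\frac{A_kt^2}{2}=15+X_k\frac{(1-t/2)(1-t^2)}{1-2t}, \tag{6}$$
and set
$$A_{k+1}=(1+t_k)A_k,\qquad X_{k+1}=\frac{1-t_k^2}{1-2t_k}X_k,\qquad \nu_k=\frac{2X_k}{A_kt_k(1-2t_k)} .$$
Let $m$ be the first index with $X_m\ge25$, and let $G\doteq(15+X_m)/16\ge5/2$.

**Property 1.** The coefficients are well defined, and

(i) $t_k\le1/5$, $\ A_kt_k^2/2\le52$ and $\nu_k\le1.16\,t_k$ for all $k<m$;

(ii) $m\le1.104\,T+15.6$;

(iii) $A_m-GA_0\ge15(G-1)T^2$.

*Proof.* See Appendix A.

Algorithm 1 runs through these coefficients $J$ times. The restart between cycles is partial: the coefficients are reset, but both state vectors are kept. The instruction Test$(y,y')$ checks (5). If the check fails, the algorithm stops and returns $v=\nabla h(y)-\nabla h(y')$. The output uses the weights
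$$w_0=15,\qquad w_j=15(G-1)G^{j-1}\ \ (0<j<J),\qquad w_J=G^{J-1}X_m .$$

**Algorithm 1.** *Require:* $r\in\operatorname{dom}f$, $S\in\mathcal M$, $T\ge1$, $J\ge3$.

1. Set $y^-=r$ and $x=z=p_0=\mathcal P_S(r,\nabla h(r))$.
2. For $j=1,\dots,J$:
   - For $k=0,\dots,m-1$:
     - $\hat z=z-\nu_k(z-x)$ and $y=\dfrac{x+t_kz}{1+t_k}+\dfrac{t_k}2(\hat z-z)$.
     - Test$(y^-,y)$.
     - $z=\mathcal P_{t_kS/2}(\hat z,\nabla h(y))$, then $x=y+\frac{t_k}2(z-\hat z)$ and $y^-=y$.
   - Set $p_j=x$ and Test$(y^-,p_j)$.
3. *Output:* $p=p_J$ and $\displaystyle E=\frac{\sum_{j=0}^Jw_j[S(p_j-z)]}{2T^2G^J(A_0-T^2)}$.

The next property does not require either guess to be correct.

**Property 2.** Suppose that Assumptions 1 and 2 hold, and let $(R,\mu)$ be any admissible pair. Then:

(i) Algorithm 1 takes at most $J(1.104\,T+17)$ iterations.

(ii) If it returns $v$, then $\|v\|_{R^{-1}}<\|v\|_{S^{-1}}$.

(iii) If it returns $(p,E)$, then for every $\alpha\ge3(2/5)^J$,
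$$f(p)-f^*\le\alpha\,(f(r)-f^*)+\frac{|E|_R}{\mu}-T^2|E|_S . \tag{7}$$

*Proof.* See Appendix C.

If $S=R$ and $T^2=1/\mu$, the last two terms of (7) cancel and the gap contracts. Otherwise, $E$ indicates how the guesses should be corrected.

## IV. Restart with Global Linear Convergence in an Unknown Metric

Fix $\delta\in(0,1/10]$ and define
$$J=\left\lceil\frac3\delta\ln\frac1\delta\right\rceil,\qquad H=J\ln\frac52,\qquad\alpha=\frac3\delta e^{-H},\qquad\eta=\frac{\delta^2}2 .$$
Algorithm 2 keeps an estimate $B$ of the metric, an estimate $\kappa$ of $1/\mu$, and a matrix $Z$ that bounds the current gap. The initial matrix $R_0$ is arbitrary and need not satisfy (2).

**Algorithm 2.** *Require:* $r_0\in\operatorname{dom}f$, $R_0\in\mathcal M$, $\delta$.

1. Set $r=\mathcal P_{R_0}(r_0,\nabla h(r_0))$ and $v_0=\nabla h(r)-\nabla h(r_0)+R_0(r_0-r)$.
2. Set $Z=2[v_0]$, $B=R_0$ and $\kappa=1$.
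3. Repeatedly call Algorithm 1 with $r$, $S=(1+2\delta)B$, $T=\sqrt\kappa$ and $J$. After each call, apply one of these updates.
   - **(a)** If it returns $v$, let $V=[v]$. Set $B=B+\delta V/|V|_B$ and $\kappa=\max\{1,(1-\eta)\kappa\}$.
   - **(b)** If it returns $(p,E)$ with $\delta|E|_B\le\alpha|Z|_B$, set $r=p$, $Z=\alpha Z+E$ and $\kappa=\max\{1,(1-\eta)\kappa\}$.
   - **(c)** Otherwise, let $V=\alpha Z+E$. Set $B=B-\delta V/|V|_B$ and $\kappa=(1+\delta+2\delta^2)\kappa$.

For diagonal matrices, the arithmetic outside the oracle is $O(n)$ per iteration, apart from the scalar equation (6).

**Property 3.** Suppose that Assumptions 1 and 2 hold. Then, simultaneously for all admissible pairs $(R,\mu)$ and all $\epsilon>0$:

(i) $f(r)-f^*\le|Z|_R/\mu$ throughout Algorithm 2.

(ii) The number of iterations needed to reach $f(r)-f^*\le\epsilon^2/2$ is at most
$$\left((1+5\delta)\frac{1.2049}{\sqrt\mu}+42\right)\mathcal L, \tag{8}$$
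where
$$\mathcal L\doteq\ln\left(1+\frac{\|v_0\|^2_{R_0^{-1}}}{\epsilon^2}\right)+\frac{6\ln(1/\delta)}{\delta^3}\left(D(R_0,R)+\ln\frac2\mu\right). \tag{9}$$

*Proof.* See Appendix D.

The second term of (9) does not depend on $\epsilon$. As $\epsilon\to0$, the coefficient of $\ln(1/\epsilon^2)$ is therefore at most $1.2049(1+5\delta)/\sqrt{\mu^\star}+42$. The leading constant is below 1.27 for $\delta=0.01$, and below 1.205 for small enough $\delta$.

In the setting of [1] a valid $R$ is known, and we may take $R_0=R$. Then $D(R_0,R)=0$, so the bound does not depend on the dimension. Adding (5) to its symmetric version gives $\|v_0\|_{R^{-1}}\le\|g_R(r_0)\|_{R^{-1}}$. By (4), the first term of (9) is then at most $\ln(1+2(f(r_0)-f^*)/\epsilon^2)$, which is the logarithm in [1]. The second term is large, however, so the bound of [1] can be smaller at moderate accuracy. The improvement concerns the rate of linear convergence.

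The gain from the metric is unbounded. Let $f$ be the quadratic with Hessian $\begin{pmatrix}1&s/2\\ s/2&s^2\end{pmatrix}$, where $s>0$. The Gershgorin metric used in [1] is $\operatorname{diag}(1+s/2,\,s^2+s/2)$, and it gives $\mu\le2/(2+s)$. The metric $\frac32\operatorname{diag}(1,s^2)$ gives $\mu=1/3$ for every $s$.

If proximal steps are cheap only for the multiples $sR_0$, one can learn just the scalar $s$. Identify $sR_0$ with the $1\times1$ matrix $s$ and put $[v]=\|v\|_{R_0^{-1}}^2$. The proofs are unchanged.

## V. The Optimal Constant for Parallel Schemes

A *round* consists of evaluating $h$ and $\nabla h$ at up to $P$ points chosen simultaneously, and at most one proximal step.

Let $\theta$ be the Lane–Emden function of index 3, defined by
$$\theta''+\frac2x\theta'+\theta^3=0,\qquad\theta(0)=1,\quad\theta'(0)=0 .$$
It is classical that $\theta$ is analytic at the origin, with $\theta(x)=1-x^2/6+O(x^4)$, and that it has a first zero $x_1\approx6.897$ [25, Chapter IV]. We define
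$$C_\star\doteq\max_{0\le x\le x_1}x\,\theta(x)\approx1.170 .$$
The numerical value is not used in the proofs.

**Property 4.** For every $\delta\in(0,1/10]$ there are numbers $P$ and $c_\delta$, and a parallel replacement for Algorithm 1, all depending only on $\delta$, with the following guarantee. Suppose that Assumptions 1 and 2 hold and that $\Omega$ is an affine set. Then, for every admissible pair $(R,\mu)$ and every $\epsilon>0$, Algorithm 2 reaches $f(r)-f^*\le\epsilon^2/2$ in at most
$$\left((1+7\delta)\frac{C_\star}{\sqrt\mu}+c_\delta\right)\mathcal L$$
rounds, with $\mathcal L$ given by (9).

*Proof.* See Appendix F.

**Property 5.** For every $C\in(0,C_\star)$ there is $\mu_0>0$ such that the following holds for all $\mu\in(0,\mu_0]$, all $P,N\ge1$ and all $n\ge N(P+1)+2$. Given any deterministic method that performs $N$ rounds and outputs a point $\hat x$, there is a problem (1) such that

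(i) $\Psi=0$, $f^*=0$, the minimizer is unique and nonzero, and $(I,\mu)$ is admissible;

(ii) $f(\hat x)-f^*\ge\dfrac{C^2}4\,e^{-N\sqrt\mu/C}\,(f(0)-f^*)$.

*Proof.* See Appendix G.

The bound of Property 4 does not depend on $n$ when $R_0=R=I$, so the two properties match. For affine optimal sets, the infimum of the leading constants of deterministic parallel methods is exactly $C_\star$, whether or not $\mu$ and $f^*$ are known. Taking $P=1$ in Property 5 also shows that the constant of Property 3 is within 3% of the best possible.

## VI. Conclusions

We have given a restart scheme for composite problems with quadratic functional growth that needs no knowledge of the metric, the growth parameter or the optimal value. It converges at the rate of the best metric with leading constant 1.205. For parallel methods and affine optimal sets, the optimal constant is $C_\star\approx1.170$.

We have not determined the exact constant for sequential methods, or for parallel methods with an arbitrary optimal set. Our results place both in $[C_\star,1.205]$. The additive terms have not been optimized, and the schemes have not been tested numerically.

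## Appendix

### A. Proof of Property 1

Let $\tau=T+12\ge13$ and $\omega=\frac12-\frac1{\tau-2}\ge0.4$.

**First claim.** For $0<t\le2/\tau$ we have
$$\frac{1-t^2}{1-2t}=(1+t)^2\left(1+\frac{2t^2}{(1-2t)(1+t)}\right).$$
Since $t/(1+t)\le\ln(1+t)$, the logarithm of this quantity lies between $2\ln(1+t)$ and $\frac{2-2t}{1-2t}\ln(1+t)\le\omega^{-1}\ln(1+t)$. So if $t_i\le2/\tau$ for all $i<k$, then
$$X_k^{\omega}\le A_k/A_0\le X_k^{1/2}. \tag{10}$$

Suppose also that $X_k<25$. At $t=2/\tau$, the left side of (6) is at least $18X_k^{0.4}$ and the right side is at most $15+\frac{13}9X_k$. The first of these bounds exceeds the second at $X_k=1$ and at $X_k=25$, hence in between by concavity. At $t=0$ the left side is the smaller one. Thus $t_k$ exists and $t_k\le2/\tau<1/5$, which completes the induction.

Equation (6) now gives $A_kt_k^2/2\le15+\frac{13}{9}\cdot25<52$ and $\nu_k\le t_k/((1-t_k/2)(1-t_k^2))\le1.16\,t_k$.

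**Second claim.** Let $s_k=\sqrt{X_k}$ and $\chi(s)=\sqrt{2s(15+s^2)}$. The right side of (6) is at least $15+X_k$. With (10), this gives
$$s_{k+1}\ge(1+t_k)s_k\ge s_k+\chi(s_k)/(3\tau).$$
Consider the increasing function $s\mapsto3\tau\int_1^s\chi(u)^{-1}du+\ln\chi(s)$. Between $s$ and $s'=s+\chi(s)/(3\tau)$ it grows by at least $1/\varrho+\ln\varrho\ge1$, where $\varrho=\chi(s')/\chi(s)$. Therefore $m$ is finite, and $s_{m-1}<5$ implies
$$m-1\le\tau\mathcal I+\ln\frac{20}{\sqrt{32}},\qquad \mathcal I\doteq3\int_1^5\frac{ds}{\chi(s)} .$$

To evaluate $\mathcal I$, substitute $s=\sqrt{15}\,v^2$. We have $\int_0^\infty(1+v^4)^{-1/2}dv=\Gamma(1/4)^2/(4\sqrt\pi)$, and the map $v\mapsto1/v$ turns the tail of this integral into an initial segment. Hence
$$\mathcal I=\sqrt{\tfrac65}\left(15^{1/4}\frac{\Gamma(1/4)^2}{4\sqrt\pi}-\Sigma(\tfrac1{15})-\sqrt3\,\Sigma(\tfrac35)\right),\qquad\Sigma(x)=\sum_{k\ge0}\binom{-1/2}k\frac{x^k}{4k+1}.$$
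The first term in the bracket is below $3.64881$. The series alternates with decreasing terms, and its first eight terms give $\Sigma(1/15)\ge0.99351$ and $\Sigma(3/5)\ge0.95119$. So $\mathcal I\le1.0078\sqrt{6/5}<1.104$, and $m\le1.104(T+12)+2.27$.

**Third claim.** Let $X=X_m$, so that $25\le X\le25\tau/(\tau-4)$. We have $X^\omega\ge\sqrt X\,(1-\frac{\ln X}{\tau-2})$. Moreover,
$$\frac1{\sqrt X+1}\ge\frac16\sqrt{\frac{\tau-4}\tau}\ge\frac16\Big(1-\frac2{\tau-2}\Big),\qquad\frac{\sqrt X\ln X}{X-1}\le0.671,$$
where the last quotient is decreasing in $X$. Thus $\frac{X^\omega-1}{X-1}\ge\frac16-\frac{1.01}{\tau-2}$. By (10) and $G-1=(X-1)/16$,
$$\frac{A_m-GA_0}{15(G-1)}\ge\frac{3\tau^2}5\left(16\frac{X^\omega-1}{X-1}-1\right)\ge\tau^2\Big(1-\frac{10}{\tau-2}\Big)\ge T^2.\qquad\blacksquare$$

### B. One-step estimates

In Appendices B, C and F, unmarked inner products and norms are those of $S$, and gradients and subgradients are taken with respect to them. We also subtract a constant from $h$ so that $f^*=0$. Let
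$$l_y(x)=h(y)+\langle\nabla h(y),x-y\rangle,\qquad Q_y(x)=l_y(x)+\tfrac12\|x-y\|^2 .$$
Test$(y^-,y)$ succeeds exactly when the quadratic $Q_{y^-}-l_y$ has a nonnegative minimum. In that case, for all $x$,
$$Q_{y^-}(x)\ge l_y(x)+\tfrac12\|\nabla Q_{y^-}(x)-\nabla h(y)\|^2. \tag{11}$$
In particular, $Q_{y^-}(y)\ge h(y)$.

**Property 6.** Let $A>0$, $b,c\ge0$, $a=b+c$ and $A^+=A+a$. Let $x,z,z^+\in\operatorname{dom}\Psi$ and $s\in\partial\Psi(z)$. Define
$$A^+x^+=Ax+cz+bz^+,\qquad d=z^+-z,\qquad e=\nabla Q_{y^-}(x)+s,$$
together with $\phi=(Q_{y^-}+\Psi)(x)$ and $\phi^+=(Q_y+\Psi)(x^+)$. If Test$(y^-,y)$ succeeds, then
$$A^+\phi^+\le A\phi+a(l_y+\Psi)(z^+)+\frac{A^+}2\|x^+-y\|^2+\frac{c^2}{2A}\|d\|^2-c\langle e,d\rangle. \tag{12}$$

*Proof.* Let $F=l_y+\Psi$ and $v=\nabla h(y)-\nabla Q_{y^-}(x)$. Convexity gives $A^+F(x^+)\le AF(x)+cF(z)+bF(z^+)$. By (11), $F(x)\le\phi-\frac12\|v\|^2$. Since $v+e\in\partial F(z)$, we have $F(z)\le F(z^+)-\langle v+e,d\rangle$. Finally, $-\frac A2\|v\|^2-c\langle v,d\rangle\le\frac{c^2}{2A}\|d\|^2$. ∎

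We apply this to one or several sequences $x_i$ that share the same $z$. Suppose that $z$ minimizes
$$\Gamma(u)=\Theta(u)+\sum_i\frac{X_i}2\|u-x_i\|^2,$$
where $\Theta$ is the sum of $\frac K2\|u\|^2$ and an affine function, with $K\ge0$. Given $s^+\in\partial\Psi(z^+)$, define
$$\ell_i(u)=l_{y_i}(u)+\Psi(z^+)+\langle s^+,u-z^+\rangle .$$
This is an affine minorant of $f$ with slope $g_i=\nabla h(y_i)+s^+$. We obtain $\Gamma^+$ by adding $\sum_ia_i\ell_i$ to $\Theta$ and replacing $(X_i,x_i)$ by $(X_i^+,x_i^+)$.

Let $\xi_i=z-x_i$ and $\beta_i=b_i/A_i^+$. Then
$$\xi_i^+=\frac{A_i}{A_i^+}\xi_i+(1-\beta_i)d,\qquad\nabla\Theta(z)=-\sum_iX_i\xi_i .$$
Consequently, $z^+$ minimizes $\Gamma^+$ if and only if
$$Md+\sum_i(\sigma_i\xi_i+a_ig_i)=0, \tag{13}$$
where $M=K+\sum_i(1-\beta_i)X_i^+$ and $\sigma_i=X_i^+A_i/A_i^+-X_i$. Solving (13) for $z^+$ and $s^+$ is one proximal step.

Expanding $\Theta$ around $z$ gives $\Gamma^+(z^+)-\Gamma(z)=\sum_ia_i\ell_i(z^+)+\mathcal G/2$, where
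$$\mathcal G=K\|d\|^2+\sum_i\left(X_i^+\|\xi_i^+\|^2-X_i\|\xi_i\|^2-2X_i\langle\xi_i,d\rangle\right).$$
By (12), such a step increases $\min\Gamma-\sum_iA_i\phi_i$ by at least $\mathcal R/2$, where
$$\mathcal R=\mathcal G-\sum_i\Big(A_i^+\|x_i^+-y_i\|^2+\frac{c_i^2}{A_i}\|d\|^2-2c_i\langle e_i,d\rangle\Big). \tag{14}$$

The growth condition enters through one inequality. Let $q=p-z$. Young's inequality and (3) give
$$\langle q,p-\bar p\rangle\le\frac{\|Sq\|_{R^{-1}}^2}{2\mu T^2}+T^2f(p).$$
Therefore
$$\langle q,z-\bar p\rangle+\tfrac12\|q\|^2\le T^2f(p)+\frac1{2T^2}\Big(\frac{|[Sq]|_R}\mu-T^2|[Sq]|_S\Big). \tag{15}$$

### C. Proof of Property 2

The algorithm takes at most $1+J(m+1)$ iterations, so Property 1(ii) gives the first claim. The second holds because (5) is true for $R$ and false for $S$. We now assume that all tests succeed and prove the third.

**One iteration.** Initially $x=z=p_0$ minimizes $Q_r+\Psi$. So we may take $e=0$, and the initial value of $\phi$ satisfies $\phi_0\le f(r)$. We start from $\Theta(u)=A_0\phi_0+\frac{15}2\|u-p_0\|^2$, for which $\min\Gamma=A_0\phi_0$.

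Use Appendix B with a single sequence and, dropping the index $k$,
$$K=15,\qquad a=tA,\qquad b=\tfrac12At(1+t),\qquad c=\tfrac12At(1-t).$$
Then $\beta=t/2$, equation (6) says that $M=At^2/2$, and $\sigma=tX/(1-2t)=\nu M$. The update of $x$ in Algorithm 1 agrees with that of Property 6. The proximal step gives $g=-\frac t2(d+\nu\xi)$, which is (13). Moreover $x^+=y-g$, so $e^+=0$.

Since $A^+\|g\|^2=\frac{1+t}2M\|d+\nu\xi\|^2$ and $c^2/A=\frac12M(1-t)^2$, the coefficient of $2\langle d,\xi\rangle$ in (14) is
$$\frac X{1-2t}\Big((1-t)(1-\tfrac t2)-(1-2t)-\tfrac12t(1+t)\Big)=0 .$$
The remaining terms are
$$\mathcal R=\frac t2(15-tM)\|d\|^2+\sigma\Big(\frac{2t}{1+t}-\frac{(1+t)\nu}2\Big)\|\xi\|^2,$$
which is nonnegative by Property 1(i).

**The restarts.** In cycle $j$ we multiply $K,A,X,a,b,c$ by $G^{j-1}$, which does not change the iteration. Let $\lambda=A_m-GA_0$, and note that $X_m=15(G-1)+G$.

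At the end of cycle $j<J$, transfer the part $\frac{w_j}2\|u-p_j\|^2$ of the moving quadratic to $\Theta$. This leaves $\Gamma$ unchanged and gives $K=15G^j$ and $X=G^j$. Likewise, set aside the part $\lambda_j=G^{j-1}\lambda$ of the weight of $\phi$, which leaves $G^jA_0$. These are the initial weights of cycle $j+1$.

By (11), the tests ensure that $f(p_j)$ is at most the current value of $\phi$. This includes $j=0$, because the first point $y$ equals $p_0$. With $\lambda_J=G^{J-1}A_m$, the final $z$, and $q_j=p_j-z$, we obtain
$$\sum_{j=1}^J\lambda_jf(p_j)\le\Gamma(z)=A_0\phi_0+\sum_ka_k\ell_k(z)+\sum_{j=0}^J\frac{w_j}2\|q_j\|^2. \tag{16}$$
Here $k$ runs over the iterations of all cycles. The condition $\nabla\Gamma(z)=0$ reads
$$\sum_ka_kg_k=\sum_jw_jq_j. \tag{17}$$

**A sign property.** The points $p_j$ may have different projections on $\Omega$, so we distribute the minorants among them. Substituting $d=-\nu\xi-2g/t$ gives
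$$-\xi^+=\Big(\frac1{1+t}-\big(1-\tfrac t2\big)\nu\Big)(-\xi)+\Big(\frac2t-1\Big)g,\qquad x-x^+=g+t\Big(\frac1{1+t}-\frac\nu2\Big)(-\xi).$$
All these coefficients are positive by Property 1(i), and $\xi=0$ initially. Each $q_j$ is the sum of the later differences $x-x^+$ and the final $-\xi$. Hence $q_j=\sum_k\pi_{jk}g_k$, with coefficients $\pi_{jk}\ge0$ that depend only on $T$ and $J$.

Identity (17) follows from these linear recursions alone, by summing (13). It therefore holds for arbitrary input vectors $g_k$, and so $\sum_jw_j\pi_{jk}=a_k$.

**Conclusion.** Since $\ell_k(\bar p_j)\le f^*=0$, we have $\sum_k\pi_{jk}\ell_k(z)\le\langle q_j,z-\bar p_j\rangle$. Inserting this in (16) and using (15) yields
$$\sum_{j=1}^J(\lambda_j-T^2w_j)f(p_j)\le(A_0+15T^2)f(r)+G^J(A_0-T^2)\Big(\frac{|E|_R}\mu-T^2|E|_S\Big).$$
By Property 1(iii), all coefficients on the left are nonnegative, and the last is at least $G^J(A_0-T^2)$. Finally, $A_0\ge9T^2$ gives $(A_0+15T^2)/(A_0-T^2)\le3$, and $G\ge5/2$. This proves (7). ∎

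### D. Proof of Property 3

We use only the following facts about the inner algorithm. It satisfies Property 2(ii), it satisfies (7) with a block diagonal $E\succeq0$, and it costs at most $H(c_1T+c_0)$, where $c_0\ge1$. We show that the total cost is at most
$$\Big((1+5\delta)\frac{c_1}{\sqrt\mu}+\frac94c_0\Big)\mathcal L. \tag{18}$$
Algorithm 1 has $c_1=1.2049$ and $c_0=18.6$, which gives (8).

**First claim.** Initially $v_0\in\partial f(r)$. By convexity and (3),
$$f(r)-f^*\le\|v_0\|_{R^{-1}}\sqrt{2(f(r)-f^*)/\mu},$$
which is the claim for $Z=2[v_0]$. By (7), update (b) preserves it. The other updates change neither $r$ nor $Z$.

**A potential function.** In updates (a) and (c) we have $V\ne0$ and $0\preceq V/|V|_B\preceq B$. So $B$ remains in $\mathcal M$. Define
$$\hat\kappa=\frac{(1+3\delta)^2}\mu,\qquad u=\frac\kappa{\hat\kappa},\qquad\Phi=D(B,R)+(u-1-\ln u)\ge0 .$$
The initial value satisfies $\Phi_0\le\bar\Phi\doteq D(R_0,R)+\ln(2/\mu)$. Below, $u$ is the value before the update. We use $\det(I\pm Y)\ge1\pm\operatorname{tr}Y$, valid for $Y\succeq0$ with $\operatorname{tr}Y<1$.

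*Update (b).* Multiplying $\kappa$ by $1-\eta$ changes $\Phi$ by at most $-\eta u+\eta/(1-\eta)$. Raising the result to 1 cannot increase $\Phi$, because $\hat\kappa\ge1$.

*Update (a).* Property 2(ii) gives $|V|_R<|V|_B/(1+2\delta)$. So $D$ changes by at most
$$\frac\delta{1+2\delta}-\ln(1+\delta)\le-\frac76\delta^2 .$$
Including the change of $\kappa$, the potential decreases by at least $\eta(1+u)$.

*Update (c).* By (7) and the first claim, $0\le|V|_R/\mu-\kappa|E|_B/(1+2\delta)$. Also $|V|_B<(1+\delta)|E|_B$. Hence
$$\frac{|V|_R}{|V|_B}\ge\frac{(1+3\delta)^2u}{(1+\delta)(1+2\delta)}\ge\big(1+\tfrac52\delta\big)u .$$
The change of $\Phi$ is thus at most
$$-\delta\big(1+\tfrac52\delta\big)u-\ln(1-\delta)+(\delta+2\delta^2)u-\ln(1+\delta+2\delta^2).$$
This equals $-\eta u-\ln(1+\delta^2-2\delta^3)$, which is at most $-\eta(1+u)$.

**Cost.** Suppose that $s$ of the first $j$ calls end in update (b), and let $\Lambda_j=\Phi_0/\eta+s/(1-\eta)$. Summing the three estimates gives
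$$\frac{\Phi_j}\eta+\sum_{\text{(b)}}u+\sum_{\text{(a),(c)}}(1+u)\le\Lambda_j. \tag{19}$$
Since $s\le\Lambda_j$, the sum of $1+u$ over all $j$ calls is at most $2\Lambda_j$. Thus $j\le2\Lambda_j$ and $\sum\sqrt u\le\Lambda_j$. The total cost so far is at most
$$2+H\Lambda_j\big(c_1\sqrt{\hat\kappa}+2c_0\big). \tag{20}$$

**Progress.** Updates (a), (b) and (c) multiply $|Z|_B$ by at most $1$, $e^{-H'}\doteq\alpha(1+1/\delta)$ and $1/(1-\delta)$, respectively. Since $x-1-\ln x\ge x/2-1$, the largest eigenvalue of $R^{-1}B$ is at most $2(1+\Phi_j)\le2e^{\Phi_j}$. The first claim and (19) then give
$$f(r)-f^*\le\frac{4\|v_0\|_{R_0^{-1}}^2}\mu\,e^{\Phi_j-H's}(1-\delta)^{-(j-s)}\le\frac{4\|v_0\|_{R_0^{-1}}^2}\mu\,e^{0.11\Lambda_j-H's}.$$
Now $0<H'\le H$, $\eta\le0.05\delta$, and
$$H-H'+0.11\le\ln(3.3/\delta^2)+0.11\le2.57\ln(1/\delta)\le0.94\,\delta H .$$
So $(1-\eta)H'-0.11\ge(1-\delta)H$. Substituting $s=(1-\eta)(\Lambda_j-\Phi_0/\eta)$ yields
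$$f(r)-f^*\le\frac{4\|v_0\|_{R_0^{-1}}^2}\mu\exp\Big(\frac{H\Phi_0}\eta-(1-\delta)H\Lambda_j\Big). \tag{21}$$

**Second claim.** Because $\Lambda_j\ge j/2$, the target is eventually reached. If it holds initially, the cost is 2. Otherwise, let $j\ge1$ be the first call after which it holds. Applying (21) to $j-1$, and using $\Lambda_j-\Lambda_{j-1}\le1/(1-\delta)$, we get
$$(1-\delta)H\Lambda_j\le\ln\Big(1+\frac{\|v_0\|^2_{R_0^{-1}}}{\epsilon^2}\Big)+\ln\frac8\mu+H\Big(\frac{2\bar\Phi}{\delta^2}+1\Big)\le\mathcal L-1 .$$
The last inequality follows from $H\le2.8\,\delta^{-1}\ln(1/\delta)$, $\ln(8/\mu)\le3\bar\Phi$ and $\bar\Phi\ge\ln2$. Inserting this in (20), with $(1+3\delta)/(1-\delta)\le1+5\delta$, proves (18). ∎

### E. Properties of the Lane–Emden function

The function $\psi(x)=x\theta(x)$ satisfies $\psi''=-\psi^3/x^2$. It is therefore strictly concave on $[0,x_1]$, and it increases up to a point $x_\star$ where $\psi=C_\star$ and $\psi'=0$. Let $\bar\psi(x)=\psi(\min\{x,x_\star\})$, which is continuously differentiable. On $(0,x_\star)$ define
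$$\mathsf p=\frac{\psi^2}2,\qquad\mathsf q=\frac{x\psi'}\psi,\qquad\mathsf u=2-\frac{\mathsf q(1-\mathsf q)}{\mathsf p}.$$

**Property 7.**

(i) $2\int_0^\infty\bar\psi'(x)^2dx=\int_0^\infty\bar\psi(x)^4x^{-2}dx$.

(ii) As a function of $\mathsf p\in[0,C_\star^2/2)$, the quantity $\mathsf k\doteq\mathsf q^2$ is positive, continuously differentiable and strictly concave. Moreover, $\mathsf k'=-\mathsf u$, $\mathsf k(0)=1$ and $\mathsf u(0)=4/3$.

*Proof.* (i) Multiply $\psi''+\psi^3/x^2=0$ by $4x\psi'$ and integrate by parts over $[0,x_\star]$. This gives
$$2\int_0^{x_\star}\psi'^2dx=\frac{C_\star^4}{x_\star}+\int_0^{x_\star}\frac{\psi^4}{x^2}dx .$$

(ii) As $x\to0$ we have $\mathsf p\sim x^2/2$ and $1-\mathsf q\sim x^2/3$, so $\mathsf u\to4/3$. With a dot denoting $x\,d/dx$,
$$\dot{\mathsf p}=2\mathsf p\mathsf q,\qquad\dot{\mathsf q}=-\mathsf p\mathsf u,\qquad\dot{\mathsf u}=\mathsf u-4\mathsf q(\mathsf u-1).$$
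The first two equations give $\mathsf k'=-\mathsf u$. The third shows that $\mathsf u$ cannot descend to 1. Differentiating it gives
$$(\psi^4\dot{\mathsf u}/x)^{\textstyle\cdot}=4\mathsf p\mathsf u(\mathsf u-1)\psi^4/x>0 .$$
Since $\psi^4\dot{\mathsf u}/x\to0$ as $x\to0$, we conclude that $\dot{\mathsf u}>0$. ∎

### F. Proof of Property 4

The parallel algorithm runs $P$ sequences $x_i$ that share one $z$. Their weights follow shifted copies of $\bar\psi$.

**The weights.** For $t\in[0,H]$, consider
$$\int_0^\infty\bar\psi(ve^t)^2\frac{dv}{v^2},\qquad\int_0^\infty\bar\psi(ve^t)^4\frac{dv}{v^2},\qquad\int_0^\infty4\big(\partial_t\bar\psi(ve^t)\big)^2\frac{dv}{v^2}.$$
Each is a positive constant times $e^t$. By Property 7(i), the third is twice the second. The integrands are continuous and are $O(\min\{1,v^{-2}\})$ uniformly in $t$. Hence one Riemann sum for the measure $dv/v^2$, with nodes $v_1,\dots,v_P>0$ and weights $\pi_i>0$, approximates all three as closely as we wish, uniformly in $t$. Define
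$$\mathsf A_i(t)=\pi_ie^{\omega t}\bar\psi(v_ie^t)^2,\qquad\mathsf X_i(t)=(1+\delta)\pi_ie^{3\omega t}\bar\psi(v_ie^t)^4,$$
and let $\mathsf W=\sum_i\mathsf X_i$ and $\mathsf B=\sum_i(\mathsf A_i')^2/\mathsf A_i$.

Take the sum fine enough, and then $\omega>0$ small enough. Then $\mathsf A_i'>0$ and $\mathsf B<2\mathsf W$ on $[0,H]$, and
$$\mathsf X_i(H)\le\big(1-\tfrac\delta2\big)(1+\delta)^2C_\star^2\mathsf A_i(H),\qquad\sum_i\mathsf A_i(0)\le\tfrac32e^{-H}\sum_i\mathsf A_i(H). \tag{22}$$
Fix $\vartheta\in(0,\frac12)$ such that $\mathsf Y\doteq\mathsf W-(1-\vartheta)\mathsf B\ge0$ on $[0,H]$. All these choices depend only on $\delta$.

**The algorithm.** Given $(r,S,T)$, let $N=\max\{N_0,\lceil(1+\delta)C_\star HT\rceil\}$, with $N_0$ chosen below, and let $\tau=N/H$. After $k$ steps the weights are
$$K=0,\qquad A_i=\tau^2\mathsf A_i(k/\tau),\qquad X_i=\mathsf X_i(k/\tau).$$
Set $a_i=A_i^+-A_i$, $c_i=\vartheta a_i^-$ and $b_i=a_i-c_i$. The superscript $-$ refers to the previous step, and $a_i^-=a_i$ in the first step.

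Start with $y_i^-=r$ and $x_i=z=p_0$, as in Algorithm 1. Each of the $N$ steps does the following.

1. Query the points $y_i=(A_ix_i+a_iz)/A_i^+$ and run Test$(y_i^-,y_i)$ for every $i$.
2. Compute $z^+$ from (13).
3. Update each $x_i$ as in Property 6.

At the end, set $p_i=x_i$ and $q_i=p_i-z$, and run Test$(y_i,p_i)$ with the last queries $y_i$. If any test fails, return its vector $v$. Otherwise return, with the final weights,
$$p=\frac{\sum_iA_ip_i}{\sum_iA_i},\qquad E=\frac{\sum_iX_i[Sq_i]}{\delta T^2\sum_iA_i}.$$
This takes at most $N+2$ rounds.

**The sum of the terms (14) is nonnegative.** In the first step $e_i=0$. In every step $x_i^+-y_i=\beta_id$, so $e_i^+=g_i+\beta_id$. By (13),
$$\sum_ia_ie_i^+=-\Big(M-\sum_ia_i\beta_i\Big)d-\sum_i\sigma_i\xi_i. \tag{23}$$

The following estimates concern only the scalar coefficients. They hold uniformly over the steps as $N\to\infty$, with $\mathsf W,\mathsf B,\mathsf Y$ evaluated at $k/\tau$. Since $\mathsf A_i'$ is continuous and positive, $a_i^-/a_i\to1$, and so $b_i\ge0$ for large $N$. Furthermore, $\sigma_i=O(1/N)$ and
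$$M-\sum_ia_i\beta_i=\mathsf Y+o(1),\qquad\sum_i\Big(A_i^+\beta_i^2+\frac{c_i^2}{A_i}\Big)=\big((1-\vartheta)^2+\vartheta^2\big)\mathsf B+o(1).$$
In $\mathcal G$, the coefficient of $\|d\|^2$ is $\mathsf W+o(1)$ and that of $\langle\xi_i,d\rangle$ is $O(1/N)$. The coefficient of $\|\xi_i\|^2$ is $X_i(e^{\omega/\tau}-1)\ge\gamma/N$, for a fixed $\gamma>0$.

Applying (23) to the previous step gives
$$2\sum_ic_i\langle e_i,d\rangle\ge-(\vartheta\mathsf Y+o(1))\big(\|d\|^2+\|d^-\|^2\big)-O(1/N)\sum_i\|\xi_i^-\|\,\|d\|,$$
where $d^-=\xi_i^-=0$ in the first step. Bound the mixed terms by $N^{-1}\|\xi\|\|d\|\le N^{-3/2}\|\xi\|^2+N^{-1/2}\|d\|^2$, and sum (14) over all steps. Each $\|\xi_i\|^2$ then has coefficient at least $\gamma/N-O(N^{-3/2})$. Each $\|d\|^2$ has coefficient at least
$$\mathsf W-\big((1-\vartheta)^2+\vartheta^2\big)\mathsf B-2\vartheta\mathsf Y-o(1)=(1-2\vartheta)(\mathsf Y+\vartheta\mathsf B)-o(1).$$
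Both are positive once $N\ge N_0$, for some $N_0$ that depends only on $\delta$.

**The certificate.** Let $A^0=\tau^2\sum_i\mathsf A_i(0)$ and start from the constant function $\Theta=A^0\phi_0$. We have shown that, at the end,
$$\sum_iA_if(p_i)\le\Gamma(z)\le A^0f(r)+\ell(z)+\sum_i\frac{X_i}2\|q_i\|^2,$$
where $\ell$ is the weighted sum of all the minorants. Its slope is $\sum_iX_iq_i$, because $\nabla\Gamma(z)=0$. Hence $\ell(z)\le\sum_iX_i\langle q_i,z-x^*\rangle$ for any $x^*\in\Omega$.

Each minorant is bounded above on the affine set $\Omega$, so its slope is orthogonal to $\Omega-\Omega$. By (13) and induction, each $q_i$ lies in the span of these slopes. We may therefore replace $x^*$ by $\bar p_i$ in the $i$-th term and apply (15).

Since $\tau\ge(1+\delta)C_\star T$, the first inequality in (22) gives $A_i-T^2X_i\ge\frac\delta2A_i$. Divide by $\frac\delta2\sum_iA_i$, and use the convexity of $f$ and the second inequality in (22). This yields (7) with $\alpha=3e^{-H}/\delta$.

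Property 2(ii) holds as before. So (18) applies with $c_1=(1+\delta)C_\star$ and $c_0=1+(N_0+3)/H$. Finally, $(1+5\delta)(1+\delta)\le1+7\delta$. ∎

### G. Proof of Property 5

**A radial profile.** Choose $\mathsf p_0<C_\star^2/2$ and $c>1$ such that $\sqrt{2\mathsf p_0}/c>C$. For $w\ge1$, let
$$\Upsilon(w)=\max_{0\le\mathsf p\le\mathsf p_0}\{\mathsf k(\mathsf p)+\mathsf pw\}.$$
By Property 7(ii), the maximizer $\mathsf p(w)$ is unique and continuous. It equals 0 for $w\le4/3$, equals $\mathsf p_0$ for $w\ge\mathsf u(\mathsf p_0)$, and solves $\mathsf u(\mathsf p)=w$ in between. Write $k_w=\mathsf k(\mathsf p(w))\in(0,1]$. This function of $w$ is continuous and eventually constant. Hence every small enough $\zeta\in(0,1/c)$ satisfies
$$c^2k_{w/(1-c\zeta)}\ge k_w\qquad\text{for all }w\ge1. \tag{24}$$

The function $\varphi(\rho)=\Upsilon(1+\rho^2)$ is convex, differentiable and nondecreasing for $\rho\ge0$. With $w=1+\rho^2$ and $\mathsf p=\mathsf p(w)$, the intercept of its tangent is
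$$\iota(\rho)\doteq\varphi(\rho)-\rho\varphi'(\rho)=k_w+\mathsf p(2-w)\le k_w+\mathsf p\,(2-\mathsf u(\mathsf p))=\sqrt{k_w}.$$
Let $\iota_+=\max\{\iota,0\}$ and define
$$\Xi(\rho,s)=\sup_{\varrho\ge0}\{\varphi'(\varrho)\rho+\iota(\varrho)-s\,\iota_+(\varrho)\}.$$
This function is finite and convex, nondecreasing in $\rho$ and nonincreasing in $s$. It satisfies
$$\Xi(\rho,0)=\varphi(\rho),\qquad\Xi(\rho,s)\ge\varphi(\rho)-s\,\iota_+(\rho),\qquad\Xi(0,1)\le0. \tag{25}$$

**The oracle.** Norms are now Euclidean. Regard $\hat x$ as the only query of round $N+1$. Let $\Delta_j=(1-c\zeta)^{j-1}$, let $a_j^2=c\zeta\Delta_j$ for $j\le N$, and let $a_{N+1}^2=\Delta_{N+1}$, with all $a_j>0$. Then $\sum_{i\ge j}a_i^2=\Delta_j$.

In round $j$, let $V_j$ be the span of $e_1,\dots,e_{j-1}$ and of all queries up to and including that round. Let $\Pi_j$ be the orthogonal projection on $V_j$, and choose a unit vector $e_j\perp V_j$. The bound on $n$ makes this possible. The minimizer will be $x^*=\sum_{i\le N+1}a_ie_i$, and $\Pi_jx^*=\sum_{i<j}a_ie_i$ is already determined. For $j\le N$, define the convex function
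$$F_j(x)=\zeta^2\Delta_j\,\Xi\Big(\frac{\|\Pi_j(x-x^*)\|}{\sqrt{\Delta_j}},\frac{\langle x,e_j\rangle}{a_j}\Big).$$
For $x\in V_j$, (25) gives
$$F_j(x)=\zeta^2\max_{0\le\mathsf p\le\mathsf p_0}\{\Delta_j\mathsf k(\mathsf p)+\mathsf p\|x-x^*\|^2\}. \tag{26}$$

We answer round $j$ with the values and gradients of the Moreau envelope of $\bar F_j=\max_{i\le j}F_i$. The final objective is
$$f(y)=\min_x\{F(x)+\tfrac12\|x-y\|^2\},\qquad F(x)=\max\{\bar F_N(x),\ \mathsf p_0\zeta^2\|x-x^*\|^2\}.$$

**Consistency of the answers.** Let $y$ be a query of round $j\le N$, and let $x$ minimize $\bar F_j+\frac12\|\cdot-y\|^2$. Since $F\ge\bar F_j$, it suffices to prove that $F(x)=\bar F_j(x)$. The two envelopes then have the same value at $y$ and the same gradient $y-x$.

The function $\bar F_j$ depends only on the projection on $V_j+\mathbb Re_j$. So $x$ lies in this space, which is contained in $V_{j+1}$. Let $(\rho,s)$ be the arguments of $\Xi$ in $F_j(x)$, and let $w=1+\rho^2$. The functions $F_i$ with $i<j$ are constant along $e_j$. Thus $s$ minimizes
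$$s\mapsto\max\{\text{constant},\ \zeta^2\Delta_j\Xi(\rho,s)\}+\tfrac12a_j^2s^2,$$
where the constant is absent if $j=1$. The first term is nonincreasing. By (25) and convexity, its slopes on $s\ge0$ are at least $-\zeta^2\Delta_j\iota_+(\rho)$. Hence $0\le s\le\zeta\iota_+(\rho)/c\le1$. It follows that
$$F_j(x)\ge\zeta^2\Delta_j\big(\Upsilon(w)-\zeta k_w/c\big),\qquad\|x-x^*\|^2\le\Delta_jw .$$

By (26), every $F_i(x)$ with $i>j$ is at most
$$\zeta^2\Delta_j\max_{0\le\mathsf p\le\mathsf p_0}\{(1-c\zeta)\mathsf k(\mathsf p)+\mathsf pw\}.$$
The same bound holds for $\mathsf p_0\zeta^2\|x-x^*\|^2$. The maximum is attained at $\mathsf p(w/(1-c\zeta))$, so it is at most $\Upsilon(w)-c\zeta k_{w/(1-c\zeta)}$. By (24), none of these terms exceeds $F_j(x)$. This proves consistency.

**Conclusion.** As a Moreau envelope, $f$ is convex and satisfies (2) with $R=I$. By (25), $F(x^*)=0$. Since $F\ge\mathsf p_0\zeta^2\|\cdot-x^*\|^2$, we have $f^*=0$ and
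$$f(y)\ge\frac\mu2\|y-x^*\|^2,\qquad\mu=\frac{2\mathsf p_0\zeta^2}{1+2\mathsf p_0\zeta^2}.$$
Every small $\mu$ is obtained from a small $\zeta$, and $\|x^*\|=1$. This proves the first claim.

By (26), $f(0)\le F(0)\le\zeta^2\Upsilon(1)=\zeta^2$. Also $\|\hat x-x^*\|^2\ge\Delta_{N+1}$, because $\hat x\perp e_{N+1}$. Therefore
$$\frac{f(\hat x)-f^*}{f(0)-f^*}\ge\frac{\mathsf p_0}{1+2\mathsf p_0\zeta^2}(1-c\zeta)^N .$$
As $\zeta\to0$, the first factor tends to $\mathsf p_0>C^2/2$, and $-\ln(1-c\zeta)/\sqrt\mu$ tends to $c/\sqrt{2\mathsf p_0}<1/C$. The second claim follows for all $\mu$ below a threshold $\mu_0$ that depends only on $C$. ∎
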